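\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\NN}[1]{\|#1\|_{N,2}}

\title{\Large\bf Nonlinear Gaussian PCA under Arbitrary Sparsity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centered Gaussian vector is expanded in an orthonormal basis, and each sample keeps its best set of coefficients from a prescribed family $\F$ of supports. When $\F$ consists of all $d$-element sets, Gao, Ji and Liu showed that the Karhunen--Lo\`eve (KL) basis is nearly optimal, using the correlation gap of the uniform matroid. For general families that gap is unbounded. We prove that, nevertheless, for every family and every covariance, a suitably ordered KL basis retains at least $1/256$ of the energy retained by the best orthonormal basis. The fraction tends to $1$ whenever the ratio of the KL energy to that of linear PCA with the same number of coefficients tends to infinity. The proof rounds any basis to an ordering of the eigenvectors, without looking at $\F$, by a stopping rule run on a pilot sample. It also determines, up to universal constants, the largest Gaussian mean square of any unconditional norm over all rotations. When the nonzero eigenvalues are equal, we improve $256$ to $2$. For the reconstruction error we obtain the factor $e\cdot m$ for every family, where $m$ is the number of distinct nonzero eigenvalues.
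\end{abstract}

\section{Introduction}

Principal component analysis (PCA) solves a problem in which nothing adapts to the sample. If the covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, the best fixed $d$-dimensional subspace is spanned by the leading eigenvectors and captures the energy $L_d=\lambda_1+\dots+\lambda_d$. Compression schemes do better by fixing only a basis and letting each sample decide which coefficients to keep. \citet{MZ} conjectured that, for Gaussian data, an eigenbasis, or Karhunen--Lo\`eve (KL) basis, is still the best choice when any $d$ coefficients may be kept.

Many schemes do not allow an arbitrary set of $d$ coefficients. The support may have to be a rooted subtree \citep{CDDD}, a union of blocks \citep{BCDH}, or a subgraph with few components \citep{HIS}. Such a \emph{sparsity model} is a family $\F$ of subsets of $\{1,\dots,p\}$. For $g\sim N(0,\Sigma)$, an ordered orthonormal basis $V=(v_1,\dots,v_p)$ retains the energy
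\[
 \mathcal R_\F(V;\Sigma)=\E\max_{S\in\F}\sum_{i\in S}(v_i^\top g)^2 .
\]
The order of the basis vectors now matters. Let $\OPT_\F(\Sigma)$ be the maximum of $\mathcal R_\F$ over all orthonormal bases, and $\KL_\F(\Sigma)$ its maximum over the orderings of an eigenbasis.

\begin{question}\label{q}
Can a sparsity model make PCA a bad choice? That is, can $\OPT_\F(\Sigma)/\KL_\F(\Sigma)$ be arbitrarily large?
\end{question}

There is a reason to suspect that it can. A model rewards coefficients that are large together in prescribed patterns. A rotation creates dependence that could be tailored to those patterns, while the KL coefficients are independent.

\paragraph{Prior work and obstacles.}
The earlier results known to us concern the model of all $d$-element sets. \citet{MZ} proved their conjecture for $d=1$. A constant-factor bound for retained energy follows from majorization and an inequality of \citet{GLSW}. \citet{LT} proved a constant-factor bound for the reconstruction error. \citet{GJL}, whose paper prompted Question~\ref{q}, obtained the factor $1+O(d^{-1/2})$ for retained energy. They viewed the model as a uniform matroid and bounded their loss by its correlation gap in the sense of \citet{ADSY}.

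The last three results use only the one-dimensional laws of the rotated coefficients, and allow any dependence among them. This is affordable for a matroid, whose correlation gap is at most $e/(e-1)$ \citep{Yan}. It fails for simple non-matroid models. Let $\Sigma=I_p$ with $p=s2^s$, and let $\F$ consist of $2^s$ disjoint blocks of size $s$. Since $\E e^{\chi_s^2/4}=2^{s/2}$, every basis retains at most $4\log(2^s2^{s/2})=6s\log2$. A vector whose coordinates are standard Gaussian, equal within blocks and independent across blocks, has the same marginals and retains $(2\log 2+o(1))s^2$. So a bound that uses only marginals must lose a factor of order $\log p$. That factor is also the elementary upper bound, obtained by replacing every standardized coefficient by the largest one. We know of no better previous bound for general $\F$.

\paragraph{Our results and proof sketch.}
The answer to Question~\ref{q} is no. If the largest set in $\F$ has $d\ge1$ elements and $\Sigma\ne0$, Theorem~\ref{thm:main} gives
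\[
 \frac{\OPT_\F(\Sigma)}{\KL_\F(\Sigma)}
 \le\Bigl(1+15\bigl(L_d/\KL_\F(\Sigma)\bigr)^{1/4}\Bigr)^2\le256 .
\]
In particular, PCA is asymptotically optimal whenever adaptive selection gains an unbounded factor over linear approximation. Theorem~\ref{thm:norm} gives a version for every unconditional norm.

For the proof, we write the coefficient vector as a sum of independent Gaussian layers of ranks $1,2,\dots,p$. We add the layers in turn and stop each coordinate when it crosses a decreasing threshold. At most $n$ coordinates stop by time $n$, so the stopping order assigns eigenvalues to coordinates. The part accumulated before stopping is controlled by linear PCA. If the stopping times were deterministic, the covariance of the remaining part would be dominated by that of the ordered KL vector. To use this, we compute the stopping times from a pilot sample that is only partly correlated with the signal.

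A separate argument, based on determinantal sampling, gives Theorem~\ref{thm:flat}. If the nonzero eigenvalues are equal, $256$ can be replaced by $2$. If they take $m$ distinct values, the reconstruction error of the best ordered KL basis is at most $e\cdot m$ times the optimum, for every $\F$.

Several ingredients are borrowed. The stopping rule is in the spirit of the decomposition of \citet{Gundy}, and the supermartingale that controls it is of the type used by \citet{RS}. Rotating two independent Gaussian copies is a standard device \citep{Pisier}, and selecting on one of the copies is familiar in post-selection inference \citep{RY}. The sampler in Section~\ref{sec:flat} is that of \citet{HKPV}. Lemma~\ref{lem:pivot}(a) is related to a theorem of \citet{KO} on simulating quantum measurements by projective ones. Their theorem rests on the Kadison--Singer theorem and yields a complex inequality of the same kind with constant $0.02$.

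\paragraph{Discussion.}
Thus an orthogonal change of basis cannot exploit a large correlation gap: whatever it gains from dependence can be recovered, up to a constant, by placing the eigenvalues well. We have not optimized the constants, and for the model of all $d$-element sets the worst-case factor of \citet{GJL} is much smaller than $256$. We know no example with $\OPT_\F>\KL_\F$. Equality for all $\F$ would contain the Mallat--Zeitouni conjecture, and we do not prove it. We also leave open whether the error bound for general $\F$ holds with a constant independent of the spectrum.

\section{Preliminaries}

Write $[p]=\{1,\dots,p\}$. Squares, products, absolute values and inequalities of vectors are taken coordinatewise. The principal submatrix of $A$ on $S$ is $A_S$. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard Gaussians, independent of any random permutation that appears with them. The eigenvalues of $\Sigma\ne0$ are $\lambda_1\ge\dots\ge\lambda_p\ge0$, and its rank is $r$. Put $\lambda_{p+1}=0$ and $L_n=\sum_{j\le n}\lambda_j$. The averages $L_n/n$ are non-increasing.

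In a basis $V$ the coefficient vector is $Y=V^\top g$, with covariance $A=V^\top\Sigma V$. In an ordered KL basis it has the law of
\[
 X^\pi=\bigl(\sqrt{\lambda_{\pi(i)}}\,Z_i\bigr)_{i\in[p]}
\]
for a permutation $\pi$ of $[p]$.

For $x\in\RR_+^p$, write $x\prec_w\lambda$ if, for each $n$, any $n$ coordinates of $x$ sum to at most $L_n$. By Schur's theorem, $(A_{ii})_i\prec_w\lambda$. Conversely, if $x\prec_w\lambda$, then $x$ lies coordinatewise below a vector majorized by $\lambda$, so by Horn's theorem $x\le(A_{ii})_i$ for some $V$; see \citet{MOA}.

A seminorm $N$ on $\RR^p$ is \emph{monotone} if $|x|\le|y|$ implies $N(x)\le N(y)$. The monotone norms are the $1$-unconditional ones. For a random vector $\xi$, set
\[
 \NN{\xi}=\bigl(\E N(\xi)^2\bigr)^{1/2},
 \qquad\text{and let}\qquad
 \ell_N=\max\{N(a):a^2\prec_w\lambda\}.
\]
By Jensen's inequality, conditional expectation does not increase $\NN{\cdot}$. If $\xi,\xi'$ are centered Gaussian vectors with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$, then $\xi'$ has the law of $\xi$ plus an independent centered vector, and so $\NN\xi\le\NN{\xi'}$.

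\section{Main Theorem and Its Proof}

\begin{theorem}[Retained energy under an arbitrary model]\label{thm:main}
Let $\F$ be a family of subsets of $[p]$ whose largest member has $d\ge1$ elements. For every covariance $\Sigma\ne0$,
\[
 L_d\le\KL_\F(\Sigma)\le\OPT_\F(\Sigma)
 \le\left(1+15\Bigl(\frac{L_d}{\KL_\F(\Sigma)}\Bigr)^{1/4}\right)^{2}\KL_\F(\Sigma)
 \le256\,\KL_\F(\Sigma).
\]
\end{theorem}

We deduce this from a rounding theorem in which one random ordering serves all seminorms.

\begin{theorem}[Rounding a basis to an ordering]\label{thm:norm}
Let $Y\sim N(0,A)$, where $A\ne0$ has eigenvalues $\lambda$. There is a random permutation $\pi$, whose law depends only on $A$, such that for every monotone seminorm $N$,
\[
 \NN{Y}\le k+15\sqrt{\ell_N\max\{k,\ell_N\}},
 \qquad\text{where } k=\NN{X^\pi}.
\]
Here the expectation defining $k$ includes $\pi$. Moreover, if $k_N$ is the maximum of $\NN{X^\sigma}$ over deterministic permutations $\sigma$, then
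\begin{equation}\label{eq:twosided}
 \sqrt{2/\pi}\,\max\{k_N,\ell_N\}
 \le\max_{U\in O(p)}\NN{UY}
 \le16\max\{k_N,\ell_N\}.
\end{equation}
\end{theorem}

Fix an eigenbasis of $A$, ordered as $\lambda$. Let $P_n$ be the orthogonal projection onto its first $n$ vectors, and let $\delta_n=\lambda_n-\lambda_{n+1}$. Take independent vectors $y_n\sim N(0,\delta_nP_n)$ and define the \emph{layer process}
\[
 M_0=0,\qquad M_n=y_1+\dots+y_n\quad(1\le n\le p).
\]
Since $\sum_n\delta_nP_n=A$, the vector $M_p$ has the law of $Y$. For $\tau\in[p+1]^p$, split $M_p$ into a head and a tail:
\[
 H_\tau(M)=(M_{\tau_i-1,\,i})_{i\in[p]},\qquad K_\tau(M)=M_p-H_\tau(M).
\]
For fixed $\tau$, both are linear in $M$. Call $\tau$ \emph{admissible} if $\#\{i:\tau_i\le n\}\le n$ for every $n\in[p]$. Let $\pi_\tau(i)$ be the position of $i$ when the indices are sorted by increasing $\tau_i$, with ties broken by index.

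\subsection{Spectral layers and a stopping rule}

\begin{lemma}[The tail is dominated by a KL vector]\label{lem:tail}
If $\tau$ is deterministic and admissible, then $\NN{K_\tau(M)}\le\NN{X^{\pi_\tau}}$.
\end{lemma}

\begin{proof}
Let $E_n=\diag(\one_{\{\tau_i\le n\}})$. Then $K_\tau(M)=\sum_nE_ny_n$ is centered Gaussian, with covariance
\[
 \sum_{n=1}^p\delta_nE_nP_nE_n\preceq\sum_{n=1}^p\delta_nE_n=\diag(\lambda_{\tau_i}).
\]
Admissibility gives $\pi_\tau(i)\le\#\{j:\tau_j\le\tau_i\}\le\tau_i$. Hence $\lambda_{\tau_i}\le\lambda_{\pi_\tau(i)}$, and the covariance is dominated by that of $X^{\pi_\tau}$.
\end{proof}

\begin{lemma}[The head can be made small]\label{lem:head}
There is a measurable function $\tau=\tau(M)$, almost surely admissible, such that $\NN{H_{\tau}(M)}\le\frac92\ell_N$ for every monotone seminorm $N$.
\end{lemma}

\begin{proof}
Fix an integer $w\ge2$. Let $\tau_i$ be the first $n\in[p]$ with
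\[
 M_{n,i}^2>wL_n/n,
\]
and let $\tau_i=p+1$ if there is none. Let $R_n=(M_{\min(n,\tau_i),\,i})_i$ be the process stopped coordinatewise. Call $w$ \emph{good} for the path $M$ if $\|R_n\|_2^2\le wL_n$ for all $n\in[p]$.

Suppose that $w$ is good, and fix $n\in[p]$. If $\tau_i\le n$, then $R_{n,i}^2>wL_{\tau_i}/\tau_i\ge wL_n/n$. At most $n$ indices can satisfy this, so $\tau$ is admissible. Write $H=H_\tau(M)$. If $\tau_i=1$, then $H_i=0$. If $\tau_i=j$ with $2\le j\le n$, then
\[
 H_i^2\le\frac{wL_{j-1}}{j-1}\le\frac{2wL_j}{j}\le2R_{n,i}^2 .
\]
If $\tau_i>n$, then $H_i^2\le wL_{\tau_i-1}/(\tau_i-1)\le wL_n/n$. Thus any $n$ coordinates of $H^2$ sum to at most $2\|R_n\|_2^2+wL_n\le3wL_n$. It follows that
\begin{equation}\label{eq:head}
 N(H)^2\le3w\,\ell_N^2\qquad\text{whenever $w$ is good.}
\end{equation}

Next we bound the probability that a fixed $w$ is not good. We have $R_n=R_{n-1}+D_ny_n$, where $D_n=\diag(\one_{\{\tau_i\ge n\}})$ is determined by $y_1,\dots,y_{n-1}$. Given these vectors, the increment is centered Gaussian with covariance $\delta_nD_nP_nD_n$. This matrix has rank at most $n$ and eigenvalues at most $\delta_n$. Put $c_n=2\lambda_1-\lambda_{n+1}$, so that $\lambda_1\le c_n\le2\lambda_1$ and $c_n-\delta_n=c_{n-1}$. In an eigenbasis of the conditional covariance, apply the identity
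\[
 \E\exp\frac{(x+\sqrt u\,Z)^2}{2c}=\Bigl(\frac{c}{c-u}\Bigr)^{1/2}\exp\frac{x^2}{2(c-u)},
 \qquad0\le u<c,
\]
with $c=c_n$. This gives
\[
 \E\Bigl[\exp\frac{\|R_n\|_2^2}{2c_n}\Bigm|y_1,\dots,y_{n-1}\Bigr]
 \le\Bigl(\frac{c_n}{c_{n-1}}\Bigr)^{n/2}\exp\frac{\|R_{n-1}\|_2^2}{2c_{n-1}} .
\]
Since $c_n/c_{n-1}\le e^{\delta_n/\lambda_1}$, the process
\[
 \Xi_n=\exp\Bigl(\frac{\|R_n\|_2^2}{2c_n}-\frac1{2\lambda_1}\sum_{j\le n}j\delta_j\Bigr)
\]
is a positive supermartingale with $\Xi_0=1$. Also $\sum_{j\le n}j\delta_j=L_n-n\lambda_{n+1}\le L_n$. So if $\|R_n\|_2^2>wL_n$, then
\[
 \log\Xi_n\ge\frac{(w-2)L_n}{4\lambda_1}\ge\frac{w-2}4 .
\]
By the maximal inequality for positive supermartingales, $\PP(w\text{ is not good})\le e^{-(w-2)/4}$.

Let $W$ be the least good integer $w\ge2$, and let $\tau(M)$ be the vector $\tau$ for $w=W$. Then
\[
 \E W\le2+\sum_{w\ge2}e^{-(w-2)/4}=2+\frac1{1-e^{-1/4}}<\frac{27}4 .
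\]
In particular $W$ is almost surely finite, and \eqref{eq:head} gives $\E N(H)^2\le\frac{81}4\ell_N^2$.
\end{proof}

\subsection{Choosing the ordering from a pilot sample}

Lemma~\ref{lem:tail} needs $\tau$ to be independent of the process, while Lemma~\ref{lem:head} computes $\tau$ from it. The next lemma reconciles the two. From now on, $\pi$ has the law of $\pi_{\tau(M)}$, which does not depend on $N$.

\begin{lemma}[Pilot inequality]\label{lem:pilot}
Let $0<t<1$, $\rho(t)=\sqrt{(1+t)/(1-t)}$ and $k=\NN{X^\pi}$. Then
\[
 \NN Y\le\rho(t)\Bigl(k+\frac{4\ell_N}{5t}\Bigr)+\frac{9(1+t)}{2t}\,\ell_N .
\]
\end{lemma}

\begin{proof}
Let $M'$ and $M''$ be independent layer processes, and let $\tau=\tau(M')$. With $s=\sqrt{1-t^2}$, put
\[
 M=tM'+sM'',\qquad\widetilde M=sM'-tM''.
\]
By rotation invariance, $M$ and $\widetilde M$ are again independent layer processes. Since $M''=(sM'-\widetilde M)/t$, we have the pathwise identity
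\[
 M_p=tM'_p+sK_\tau(M'')+\frac{s^2}{t}H_\tau(M')-\frac stH_\tau(\widetilde M).
\]
Take conditional expectations given $M$, which leaves the left side unchanged, and apply the triangle inequality for $\NN\cdot$. In the first three terms on the right, remove the conditional expectation by Jensen's inequality. We have $\NN{M'_p}=\NN Y$. Lemma~\ref{lem:tail}, applied conditionally on $M'$, gives $\NN{K_\tau(M'')}\le k$. Lemma~\ref{lem:head} gives $\NN{H_\tau(M')}\le\frac92\ell_N$.

In the last term we keep the conditional expectation. Whatever the value of $\tau$,
\[
 \min_{0\le n\le p}\widetilde M_{n,i}\le H_\tau(\widetilde M)_i\le\max_{0\le n\le p}\widetilde M_{n,i},
\]
and both bounds are independent of $M$. The sequence $(\widetilde M_{n,i})_n$ has independent symmetric increments, so L\'evy's inequality gives $\PP(\max_n\widetilde M_{n,i}>x)\le2\PP(\widetilde M_{p,i}>x)$ for $x\ge0$. By this and symmetry,
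\[
 \bigl|\E[H_\tau(\widetilde M)_i\mid M]\bigr|\le\E|\widetilde M_{p,i}|\le\tfrac45\sqrt{A_{ii}} .
\]
Monotonicity of $N$ and Schur's theorem now give $N(\E[H_\tau(\widetilde M)\mid M])\le\frac45\ell_N$. Altogether,
\[
 \NN Y\le t\NN Y+sk+\frac{9s^2}{2t}\ell_N+\frac{4s}{5t}\ell_N .
\]
Subtract $t\NN Y$ and divide by $1-t$.
\end{proof}

\subsection{Proof of the theorems and size of the constant}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
If $\ell_N=0$, then $N$ vanishes on every coordinate vector and there is nothing to prove. Otherwise put
\[
 \kappa=\max\{k,\ell_N\},\qquad\eta=\sqrt{\ell_N/\kappa}\in(0,1],\qquad t=3\eta/4,
\]
so that $\ell_N/t=\frac43\eta\kappa$. The function $\rho(t)=\exp(\operatorname{artanh}t)$ is convex on $[0,1)$, with $\rho(0)=1$ and $\rho(3/4)=\sqrt7$. Hence $\rho(t)\le1+(\sqrt7-1)\eta\le\sqrt7$. Lemma~\ref{lem:pilot} yields
\[
 \NN Y\le k+\Bigl(\sqrt7-1+\frac{16\sqrt7}{15}+\frac{21}2\Bigr)\eta\kappa\le k+15\sqrt{\ell_N\kappa}.
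\]
This is the first assertion. Applied to $UY$, with $k\le k_N$, it gives the upper bound in \eqref{eq:twosided}.

For the lower bound, each $X^\sigma$ has the law of some $UY$. Also, if $a^2\prec_w\lambda$, there is a $U$ with $\operatorname{Var}(UY)_i\ge a_i^2$ for all $i$. For this $U$,
\[
 \NN{UY}\ge\E N(|UY|)\ge N(\E|UY|)\ge\sqrt{2/\pi}\,N(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Placing the $d$ largest eigenvalues on a largest member of $\F$ shows that $L_d\le\KL_\F(\Sigma)$. Clearly $\KL_\F(\Sigma)\le\OPT_\F(\Sigma)$. The function $N(x)=\max_{S\in\F}(\sum_{i\in S}x_i^2)^{1/2}$ is a monotone seminorm, with $\ell_N^2=L_d$ and $k_N^2=\KL_\F(\Sigma)$. For any basis $V$, apply Theorem~\ref{thm:norm} to $Y=V^\top g$. Since $\max\{k,\ell_N\}\le k_N$,
\[
 \mathcal R_\F(V;\Sigma)^{1/2}\le k_N\bigl(1+15\sqrt{\ell_N/k_N}\bigr)\le16k_N .
\]
Square this and maximize over $V$.
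\end{proof}

\paragraph{Quantitative interpretation.}
The factor in Theorem~\ref{thm:main} is $1+O(G^{-1/4})$, where $G=\KL_\F(\Sigma)/L_d$ is the gain over linear PCA. For example, let $\Sigma$ be a projection of rank $dq$, and let $\F$ be any family of sets of size at most $d$ that includes all transversals of $d$ disjoint blocks of size $q$. Then $G\ge\E\max_{j\le q}Z_j^2$, so the factor tends to $1$ as $q\to\infty$, uniformly in $d$, $p$ and the other members of $\F$. For general norms the term $\ell_N$ in \eqref{eq:twosided} is necessary: the $\ell_1$ norm with $\lambda=(1,0,\dots,0)$ has $k_N=1$ and $\ell_N=\sqrt p$.

\section{Flat Spectra and Reconstruction Error}\label{sec:flat}

The mean-square reconstruction error of $V$ is $\trace(\Sigma)-\mathcal R_\F(V;\Sigma)$. It can be far smaller than the retained energy, so Theorem~\ref{thm:main} gives no multiplicative control of it.

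\begin{theorem}\label{thm:flat}
Let $\F$ be a nonempty family of subsets of $[p]$. Let $\Sigma$ have rank $r\ge1$ and exactly $m$ distinct nonzero eigenvalues.
\begin{enumerate}
\item[(i)] If $m=1$, then $\OPT_\F(\Sigma)\le\frac{2r}{r+1}\KL_\F(\Sigma)$.
\item[(ii)] For every $m$, with $C=\min\{e\,m,\ e^2(1+\log(\lambda_1/\lambda_r))\}$,
\[
 \trace(\Sigma)-\KL_\F(\Sigma)\le C\bigl(\trace(\Sigma)-\OPT_\F(\Sigma)\bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Random pivots}

Let $P$ be a $p\times p$ orthogonal projection of rank $n\ge1$. Write $P_{ij}=\langle u_i,u_j\rangle$, where $u_i\in\RR^n$ and $\sum_iu_iu_i^\top=I_n$. Start with $Q_0=I_n$. At step $j=1,\dots,n$, choose $i_j=i$ with probability $\|Q_{j-1}u_i\|_2^2/(n-j+1)$, and set
\[
 o_j=\frac{Q_{j-1}u_{i_j}}{\|Q_{j-1}u_{i_j}\|_2},\qquad Q_j=Q_{j-1}-o_jo_j^\top .
\]
The probabilities sum to one because $Q_{j-1}$ is a projection of rank $n-j+1$. The indices $i_j$ are distinct, and the $o_j$ form an orthonormal basis. Put $T=\{i_1,\dots,i_n\}$.

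\begin{lemma}[Two properties of the pivots]\label{lem:pivot}
\leavevmode
\begin{enumerate}
\item[(a)] For all $z\in\RR^n$ and $i\in[p]$,
\[
 \E\sum_{j=1}^n\one_{\{i_j=i\}}\langle o_j,z\rangle^2\ge\frac{n+1}{2n}\langle u_i,z\rangle^2 .
\]
\item[(b)] There are positive numbers $(b_i)_{i\in T}$, determined by $T$, such that $\det P_S\ge\prod_{i\in S}b_i$ for all $S\subseteq T$, and $\E[\one_{\{i\in T\}}/b_i]\le e$ for all $i\in[p]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the first $j-1$ steps, the mean of $o_jo_j^\top$ is $Q_{j-1}/(n-j+1)$. By induction, $\E Q_j=\frac{n-j}nI_n$. By Jensen's inequality, the left side of (a) is
\[
 \sum_{j=1}^n\frac{\E\langle Q_{j-1}u_i,z\rangle^2}{n-j+1}
 \ge\sum_{j=1}^n\frac{n-j+1}{n^2}\langle u_i,z\rangle^2
 =\frac{n+1}{2n}\langle u_i,z\rangle^2 .
\]

(b) For $i=i_j$, put $s_i=\|Q_{j-1}u_i\|_2^2$ and $a_i=n-j+1$. Thus $s_i$ is the squared distance from $u_i$ to the span of all earlier pivots. For $S\subseteq T$, the minor $\det P_S$ is the product over $i\in S$ of the squared distances from $u_i$ to the span of the earlier pivots in $S$. Hence $\det P_S\ge\prod_{i\in S}s_i$, with equality for $S=T$. Define
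\[
 b_i=\exp\E[\log s_i\mid T].
\]
Taking logarithms and averaging gives $\det P_S\ge\prod_{i\in S}b_i$.

The sequence $(i_1,\dots,i_n)$ has probability $\det P_T/n!$. So, given $T$, its order is uniform and each $a_i$ is uniform on $[n]$. By Jensen's inequality,
\[
 (n!)^{1/n}/b_i=\exp\E[\log(a_i/s_i)\mid T]\le\E[a_i/s_i\mid T].
\]
At each step, $a_i/s_i$ is the reciprocal of the conditional probability of choosing $i$. Therefore
\[
 \E[\one_{\{i\in T\}}a_i/s_i]=\sum_{j=1}^n\PP(Q_{j-1}u_i\ne0)\le n .
\]
Finally, $n/(n!)^{1/n}\le e$.
\end{proof}

\begin{lemma}[Several eigenvalues]\label{lem:weights}
Let $A\succeq0$ be a $p\times p$ matrix. Let $\mu_1\ge\dots\ge\mu_p\ge0$ take $m$ distinct positive values, with $\mu_j$ at most the $j$th largest eigenvalue of $A$. There are a random permutation $\pi$ and a random $\omega\in\RR_+^p$ such that $\E\omega_i\le em$ for all $i$, and
\[
 \det A_S\prod_{i\in S}\omega_i\ge\prod_{i\in S}\mu_{\pi(i)}\qquad\text{for all }S\subseteq[p].
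\]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, take $\omega=0$. Otherwise let $n$ be the multiplicity of $\mu_1$. Then $A\succeq\mu_1P$ for a projection $P$ of rank $n$. Take $T$ and $b$ from Lemma~\ref{lem:pivot}(b), let $\pi$ map $T$ onto $[n]$, and put $\omega_i=1/b_i$ on $T$. For $S\subseteq T$ the required inequality follows from $\det A_S\ge\mu_1^{|S|}\det P_S$. In particular $A_T$ is invertible. If $n=p$, we are done.

Otherwise let $Y\sim N(0,A)$, and let $A'$ be the conditional covariance of $Y_{T^c}$ given $Y_T$. The matrix $A-(0\oplus A')$ has rank $n$, so by Weyl's inequality the $j$th largest eigenvalue of $A'$ is at least $\mu_{n+j}$. Given $T$, define $\pi$ and $\omega$ on $T^c$ by applying the induction hypothesis to $A'$ and $(\mu_{n+1},\dots,\mu_p)$. Then $\E\omega_i\le e+e(m-1)$. Conditioning on more variables decreases a Gaussian covariance, so for every $S$,
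\[
 \det A_S=\det A_{S\cap T}\,\det\operatorname{Cov}(Y_{S\setminus T}\mid Y_{S\cap T})
 \ge\det A_{S\cap T}\,\det A'_{S\setminus T}.
\]
Multiply the inequalities for $S\cap T$ and $S\setminus T$.
\end{proof}

\subsection{Principal minors and stochastic domination}

\begin{lemma}[Minor criterion]\label{lem:minor}
Let $\xi$ be a Gaussian vector in $\RR^n$ with arbitrary mean and covariance $B$. Let $b_1,\dots,b_n>0$ satisfy $\det B_S\ge\prod_{i\in S}b_i$ for all $S\subseteq[n]$. Then, for every coordinatewise non-decreasing Borel function $\varphi\ge0$,
\[
 \E\varphi(\xi_1^2,\dots,\xi_n^2)\ge\E\varphi(b_1Z_1^2,\dots,b_nZ_n^2).
\]
\end{lemma}

\begin{proof}
We use the elementary fact that $(a+\sigma Z)^2$ is stochastically non-decreasing in $|a|$. This settles $n=1$. Let $n\ge2$ and argue by induction. Call a nonempty proper subset $S$ \emph{tight} if $\det B_S=\prod_{i\in S}b_i$.

Suppose first that some $S$ is tight. Given $\xi_S$, the vector $\xi_{S^c}$ is Gaussian, and the principal minor of its covariance on $R\subseteq S^c$ is
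\[
 \det B_{S\cup R}/\det B_S\ge\prod_{i\in R}b_i .
\]
Apply the induction hypothesis to $\xi_{S^c}$ conditionally on $\xi_S$, and then to $\xi_S$. This proves the claim in this case.

In general, write $\xi_n=a+\sigma Z$, where $a=\E[\xi_n\mid\xi_1,\dots,\xi_{n-1}]$ and $Z$ is independent of $\xi_1,\dots,\xi_{n-1}$. For $0\le\theta\le1$, put
\[
 \xi^\theta=(\xi_1,\dots,\xi_{n-1},\theta a+\sigma Z).
\]
Conditioning on the first $n-1$ coordinates shows that $\E\varphi((\xi^\theta)^2)\le\E\varphi(\xi^2)$. The covariance of $\xi^\theta$ is continuous in $\theta$, and its full determinant $\sigma^2\det B_{[n-1]}$ is constant. Let $\theta_0$ be the least $\theta\in[0,1]$ for which this covariance satisfies the hypothesis of the lemma.

If $\theta_0>0$, then $\xi^{\theta_0}$ has a tight set, since otherwise $\theta_0$ could be decreased. The first case then applies to $\xi^{\theta_0}$. If $\theta_0=0$, the last coordinate of $\xi^0$ is independent of the others and has variance at least $b_n$. The induction hypothesis then applies to the two parts separately.
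\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
On $\RR_+^p$, define
\[
 f(x)=\max_{S\in\F}\sum_{i\in S}x_i,\qquad h(x)=\min_{S\in\F}\sum_{i\notin S}x_i .
\]
Both are non-decreasing and positively homogeneous, $f$ is convex, $h$ is concave, and $f(x)+h(x)=\sum_ix_i$. Fix a basis $V$, and let $Y=V^\top g$ have covariance $A$.

(i) By scaling, we may assume that $A$ is a projection of rank $r$. Run the pivot process for $P=A$, and write $Y_i=\langle u_i,z\rangle$ with $z\sim N(0,I_r)$ independent of the pivots. Put $G_{i_j}=\langle o_j,z\rangle$, and $G_i=0$ for $i\notin T$. Given the pivots, $G$ has the law of $X^\sigma$ for any $\sigma$ that maps $T$ onto $[r]$. Hence $\E f(G^2)\le\KL_\F(\Sigma)$. Lemma~\ref{lem:pivot}(a) gives $Y^2\le\frac{2r}{r+1}\E[G^2\mid z]$. By Jensen's inequality,
\[
 \mathcal R_\F(V;\Sigma)=\E f(Y^2)\le\frac{2r}{r+1}\E f(G^2)\le\frac{2r}{r+1}\KL_\F(\Sigma).
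\]

(ii) Take $(\pi,\omega)$ from Lemma~\ref{lem:weights} with $\mu=\lambda$, independently of $Y$. Given $(\pi,\omega)$, apply Lemma~\ref{lem:minor} to the coordinates $\sqrt{\omega_i}\,Y_i$ with $\lambda_{\pi(i)}>0$, taking $b_i=\lambda_{\pi(i)}$. The remaining coordinates of $X^\pi$ vanish and $h$ is non-decreasing, so $\E h((X^\pi)^2)\le\E h(\omega Y^2)$. Jensen's inequality in $\omega$ now gives
\[
 \trace(\Sigma)-\KL_\F(\Sigma)\le\E h((X^\pi)^2)\le\E h\bigl((\E\omega)Y^2\bigr)
 \le em\bigl(\trace(\Sigma)-\mathcal R_\F(V;\Sigma)\bigr).
\]

For the other bound on $C$, repeat the argument with $\mu_j=\lambda_re^{\lfloor\log(\lambda_j/\lambda_r)\rfloor}$ for $j\le r$, and $\mu_j=0$ for $j>r$. This sequence takes at most $1+\log(\lambda_1/\lambda_r)$ positive values. Since $\mu\le\lambda\le e\mu$, returning from $\mu$ to $\lambda$ costs one more factor of $e$. Optimizing over $V$ completes both parts.
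\end{proof}

\end{document}
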